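# A SHORT CONVERGENCE PROOF FOR ADAPTIVE FEDERATED OPTIMIZATION, IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theorem 1 of US 2021/0073639 A1 states two nonconvex convergence bounds for FEDADAGRAD. We give a short, self-contained proof of a corrected form of that theorem. The setting is smooth losses with bounded variance and bounded gradients, full participation, and no momentum. A correction is unavoidable, because we show that both bounds are false under the printed learning-rate conditions.

Let $\tau$ be the adaptivity parameter, and start the accumulator at $\tau^2$. Our conditions are then weaker than the revised ones in the inventors' ICLR 2021 article. We obtain the first bound unchanged, and the second with its variance term divided by $8\tau$. No absolute constant can replace that divisor. For small client learning rates, the same argument covers FEDADAM and FEDYOGI.

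## FIELD

**[0001]** This paper concerns stochastic optimization, and specifically the analysis of federated methods whose server uses coordinate-wise adaptive learning rates.

## BACKGROUND

**[0002]** In federated learning, clients take several gradient steps on their own data and a server combines the results. FEDAVG (McMahan et al., 2017) averages them. FEDADAGRAD, FEDADAM and FEDYOGI pass the average displacement to an adaptive optimizer. Convergence theorems for these methods are stated without proof by Jakkam Reddi et al. (2021), which we call *the application*. They appear with revised conditions and proofs in Reddi et al. (2021), which we call *the article*.

**[0003]** The analysis has two obstacles: (a) local steps bias the update, and (b) the server's learning rate is correlated with the update. The article bounds the bias by unrolling a recursion. It removes the correlation by applying the previous learning rate to the whole update. The resulting error needs a separate second-moment estimate for the update, which brings back the bias and the gradient, so both must be controlled again.

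**[0004]** Y. Wang et al. (2022) also use such a second-moment estimate, for a related method with momentum. Lee et al. (2025) treat adaptive clients with full-batch gradients. Z. Wang et al. (2026) analyze a different method with a scalar, delayed learning rate. The simple proofs of Défossez et al. (2022) and B. Wang et al. (2023) concern centralized, unbiased gradients.

**[0005]** Two earlier observations bear on the statement itself. Chezhegov et al. (2024, §5.2) question the theorem as $\tau\to0$, noting that the iterates can stall when the accumulator is large relative to $\tau$. Charles and Rush (2021) show that local steps can produce an update field that is not a gradient.

## SUMMARY

**[0006]** Our proof keeps the actual learning rate on everything except the sampling noise. One identity then collects all the effects of adaptivity in a scalar remainder, which is bounded on every sample path. The proof needs no unrolled recursion and no second-moment estimate for the update, and it controls the bias once. The two FEDADAGRAD bounds and the FEDADAM and FEDYOGI bound differ only in how the remainder is estimated.

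**[0007]** We do not prove the application's theorem verbatim, since it is false. Our Theorem 1 changes the learning-rate conditions, restores a missing factor $1/\tau$, and shows the dependence on the initial accumulator. Examples show that none of these changes can simply be omitted. In the main example, FEDADAGRAD never approaches stationarity despite having one client, exact gradients, and a client learning rate allowed by the application.

## DETAILED DESCRIPTION

### Overview

**[0008]** Fix a coordinate. Let $g$ be the gradient at the server, $q$ the average of the true gradients along the clients' paths, and $w$ the adaptive weight. The identity
$$-wgq=\tfrac w2(q-g)^2-\tfrac w2g^2-\tfrac w2q^2$$
multiplies $w$ only by squares, so the randomness of $w$ is harmless here. The first term is the bias and the second is the progress. The third pays for the part of the adaptive error that involves $q$.

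**[0009]** The individual devices have precedents.

- Retaining the negative square is standard for local SGD (Yang et al., 2021; Y. Wang et al., 2022).
- Comparison with a learning rate known in advance appears in Zaheer et al. (2018) and Ward et al. (2020). The latter also use the logarithmic sum below.
- Separating the noise from a descent term that carries the actual learning rate appears in high-probability analyses of centralized ADAGRAD (Kavis et al., 2022; Liu et al., 2023).
- J. Wang et al. (2020) bound client drift in terms of itself.

Our simplification is to combine these so that the second-moment estimate disappears.

### Federated Learning Setting

**[0010]** The objective is $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$, where $F_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x,z)$. It has a minimizer $x^*$, and $\nabla f_i(x,z)$ is unbiased for $\nabla F_i(x)$. We use the application's three assumptions, the second only in its sum over coordinates.

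1. **Smoothness.** Each $\nabla F_i$ is $L$-Lipschitz.
2. **Bounded variance.** For all $x$ and $i$, $\mathbb E\|\nabla f_i(x,z)-\nabla F_i(x)\|^2\le\sigma_l^2$. Also $\frac1m\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.
3. **Bounded gradients.** Every coordinate of every $\nabla f_i(x,z)$ lies in $[-G,G]$.

Throughout,
$$\sigma^2=\sigma_l^2+6K\sigma_g^2,\qquad \gamma=\eta_lK,$$
where $K$ is the number of local steps and $\eta_l$ is the client learning rate. Products, quotients and roots of vectors are coordinate-wise.

### Adaptive Federated Optimization

**[0011]** As in the article's analysis, all clients participate and the momentum parameter $\beta_1$ is zero. In round $t=0,\dots,T-1$, client $i$ starts from $x^t_{i,0}=x_t$ and uses fresh independent samples to compute
$$x^t_{i,k+1}=x^t_{i,k}-\eta_l\nabla f_i(x^t_{i,k},z^t_{i,k}),\qquad 0\le k<K.$$
The server sets
$$\Delta_t=\frac1m\sum_i(x^t_{i,K}-x_t),\qquad x_{t+1}=x_t+\eta\frac{\Delta_t}{\sqrt{v_t}+\tau}.$$
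Here $v_{-1}\ge\tau^2>0$, $\beta_2\in[0,1)$, and
$$v_t=\begin{cases}v_{t-1}+\Delta_t^2&\text{(FEDADAGRAD)},\\ \beta_2v_{t-1}+(1-\beta_2)\Delta_t^2&\text{(FEDADAM)},\\ v_{t-1}-(1-\beta_2)\Delta_t^2\,\mathrm{sign}(v_{t-1}-\Delta_t^2)&\text{(FEDYOGI)}.\end{cases}$$

**[0012]** The following quantities are those of the application:
$$\Psi=\frac{f(x_0)-f(x^*)}{\eta}+\frac{5\eta_l^3K^2L^2T}{2\tau}\sigma^2,$$
$$\Psi_{\rm var}=\frac{d(\gamma G^2+\tau\eta L)}{\tau}\Big[1+\log\Big(1+\frac{\gamma^2G^2T}{\tau^2}\Big)\Big],$$
$$\widetilde\Psi_{\rm var}=\frac{2\gamma G^2+\tau\eta L}{\tau^2}\Big[\frac{2\eta_l^2KT}{m}\sigma_l^2+10\eta_l^4K^3L^2T\sigma^2\Big].$$

**[0013] Theorem 1.** *Consider FEDADAGRAD as in [0011], under Assumptions 1–3. Put $M=\tau+\max_j\sqrt{v_{-1,j}}+\gamma G\sqrt T$, and define*
$$\text{(Condition A)}\quad 8\gamma^2L^2M\le\tau,\qquad\qquad\text{(Condition B)}\quad 2\eta\gamma L\le\tau.$$
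*Condition A implies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{3M}{\gamma T}\big(\Psi+\Psi_{\rm var}\big).$$
*Conditions A and B together imply*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{3M}{\gamma T}\Big(\Psi+\frac{\widetilde\Psi_{\rm var}}{8\tau}\Big).$$

**[0014] Corollary 1.** *In Theorem 1, take $\eta_l=1/(KL\sqrt T)$, $\eta=\sqrt{mK}$, $\tau=G/L$ and $v_{-1}=\tau^2$. For $T\ge\max\{24,\,4mKL^2/G^2\}$, with an absolute implied constant,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2=O\Big(\frac{G(f(x_0)-f(x^*))}{\sqrt{mKT}}+\frac{L\sigma_l^2}{G\sqrt{mKT}}+\frac{\sigma^2}{KT}\Big).$$

**[0015] Theorem 2.** *Consider FEDADAM or FEDYOGI as in [0011], under Assumptions 1–3 and with $v_{-1}=\tau^2$. If $4\gamma L\le1$ and $2\gamma(2G+\eta L)\le\tau$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{6\tau}{\gamma T}\Big(\Psi+(2G+\eta L)\frac{\eta_l^2KT}{m\tau^2}\sigma_l^2\Big).$$

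**[0016] Comparison with the printed statements.** We read the application's left side in expectation, as in the article. Both sources then assert
$$\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2=O\Big(\Big[\frac G{\sqrt T}+\frac\tau{\gamma T}\Big](\Psi+V)\Big),\tag{P}$$
with $V=\Psi_{\rm var}$ under Condition I, and $V=\widetilde\Psi_{\rm var}$ under Conditions I and II. These conditions are the following upper bounds on $\gamma$.

| | Condition I | Condition II |
|---|---|---|
| Application | $\frac1{8L}$ | $\frac13\min\big\{T^{-1/10}(\frac{\tau^3}{L^2G^3})^{1/5},\ T^{-1/8}(\frac{\tau^2}{L^3G^2})^{1/4}\big\}$ |
| Article | $\frac1{16}\min\big\{\frac1L,\ T^{-1/6}(\frac{\tau}{120L^2G})^{1/3}\big\}$ | $\frac1{16}\min\big\{\frac{\tau\eta L}{2G^2},\ \frac{\tau}{4L\eta},\ T^{-1/4}(\frac{\tau^2}{GL\eta})^{1/2}\big\}$ |

**[0017]** For $v_{-1}=\tau^2$,
$$\frac{M}{\gamma T}=\frac G{\sqrt T}+\frac{2\tau}{\gamma T},\qquad 8\gamma^2L^2M=16\gamma^2L^2\tau+8\gamma^3L^2G\sqrt T.$$
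Thus the article's Condition I implies A, and the middle entry of its Condition II implies B. Theorem 1 gives the first bound in (P) as stated. It gives the second as stated when $\tau\ge1/8$, or when the implied constant may depend on $\tau$. For the same initialization, Theorem 2 implies the article's FEDADAM theorem, whose hypotheses include $16\gamma L\le1$ and $32\gamma(2G+\eta L)\le\tau$.

### Proofs

**[0018]** Let $\mathbb E_t$ condition on the history before round $t$, and let $\xi^t_{i,k}=\nabla f_i(x^t_{i,k},z^t_{i,k})-\nabla F_i(x^t_{i,k})$. Set
$$g_t=\nabla f(x_t),\qquad q_t=\frac1{mK}\sum_{i,k}\nabla F_i(x^t_{i,k}),\qquad \xi_t=\frac1{mK}\sum_{i,k}\xi^t_{i,k},\qquad h_t=q_t+\xi_t.$$
Then $\Delta_t=-\gamma h_t$, and all coordinates of $g_t,q_t,h_t$ lie in $[-G,G]$. The $\xi^t_{i,k}$ are martingale differences, hence orthogonal, so
$$\mathbb E_t\xi_t=0,\qquad \mathbb E_t\|\xi_t\|^2\le\frac{\sigma_l^2}{mK}.\tag1$$
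When working in one round and one coordinate, we omit the indices $t,j$.

**[0019] Lemma 1 (clients).** *If $\gamma L\le1/4$, then $\mathbb E_t\|q_t-g_t\|^2\le2\gamma^2L^2(\|g_t\|^2+\sigma^2/K)$.*

*Proof.* On families $(Z_i)$ of random vectors, use the norm $N(Z)=(\frac1m\sum_i\mathbb E_t\|Z_i\|^2)^{1/2}$. Put
$$e_{i,k}=\nabla F_i(x^t_{i,k})-\nabla F_i(x_t),\qquad D=\max_{k<K}N(e_{\cdot,k}),\qquad S=(\|g_t\|^2+\sigma^2/K)^{1/2}.$$
Assumption 3 makes $D$ finite. We have
$$x_t-x^t_{i,k}=\eta_l\Big[k\nabla F_i(x_t)+\sum_{\ell<k}\xi^t_{i,\ell}\Big]+\eta_l\sum_{\ell<k}e_{i,\ell}.$$
By orthogonality, the bracket has squared $N$-norm at most $k^2(\|g_t\|^2+\sigma_g^2)+k\sigma_l^2\le K^2S^2$. Smoothness and the triangle inequality give $D\le\gamma L(S+D)$, so $D\le\frac43\gamma LS$. Since $q_t-g_t$ is the average of the $e_{i,k}$, its conditional mean square is at most $D^2$. ∎

**[0020] Lemma 2 (server).** *Let $M\ge2\tau$ be a constant satisfying Condition A. Suppose $x_{t+1}=x_t+\eta w_t\Delta_t$ with random weights $w_t\in[1/M,1/\tau]^d$. For any bounded vectors $w_t^-$ determined before round $t$, define*
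$$\rho_t=(w_t^--w_t)g_t\xi_t+\tfrac12\eta\gamma L\,w_t^2h_t^2-\tfrac12w_tq_t^2.$$
*Then*
$$\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le\frac{3M}{\gamma T}\Big(\Psi+\gamma\sum_{t,j}\mathbb E\rho_{t,j}\Big).$$

*Proof.* Smoothness and the identity in [0008] give
$$\frac{f(x_{t+1})-f(x_t)}{\eta\gamma}\le\sum_j\Big(-wgh+\tfrac12\eta\gamma Lw^2h^2\Big)=\sum_j\Big(\tfrac w2(q-g)^2-\tfrac w2g^2-w^-g\xi+\rho\Big).$$
The third term has mean zero by (1). Condition A and $M\ge2\tau$ give $\gamma L\le1/4$, so Lemma 1 applies. The first two terms, summed over $j$, therefore have conditional mean at most
$$\frac{\gamma^2L^2}{\tau}\Big(\|g_t\|^2+\frac{\sigma^2}K\Big)-\frac{\|g_t\|^2}{2M}\ \le\ \frac{\gamma^2L^2\sigma^2}{K\tau}-\frac{\|g_t\|^2}{3M},\tag2$$
again by Condition A. Take expectations and sum over $t$, using $f(x_T)\ge f(x^*)$ and $\gamma^3/K=\eta_l^3K^2$. ∎

**[0021] Proof of Theorem 1.** Apply Lemma 2 with $w_t=1/(\sqrt{v_t}+\tau)$ and $w_t^-=w_{t-1}$. These satisfy $1/M\le w\le w^-\le1/(2\tau)$. Put $s=w|\Delta|=\gamma w|h|$. Since $\sqrt{v_t}+\sqrt{v_{t-1}}\ge1/w$,
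$$0\le w^--w=\frac{w^-w\,\Delta^2}{\sqrt{v_t}+\sqrt{v_{t-1}}}\le\frac{s^2}{2\tau}.$$
Hence
$$\rho\le\frac{G|\xi|}{2\tau}s^2+\frac{\eta L}{2\gamma}s^2-\frac w2q^2.\tag3$$

*First bound.* Drop the last term of (3) and use $|\xi|\le2G$. This gives $\gamma\rho\le(\gamma G^2/\tau+\eta L)s^2$. Moreover,
$$s^2\le1-\frac{v_{t-1}}{v_t}\le\log\frac{v_t}{v_{t-1}}.$$
In each coordinate these logarithms sum to at most $\log(1+\gamma^2G^2T/\tau^2)$. Thus $\gamma\sum_{t,j}\rho_{t,j}\le\Psi_{\rm var}$.

*Second bound.* Put $r=\gamma G/\tau$, so that $s\le\min\{1,r/2\}$. Since $|h|\le|q|+|\xi|$, the first term of (3) is
$$\frac w2\,rs\,|\xi||h|\le\frac w2\Big(r|\xi||q|+\frac{r^2}2\xi^2\Big)\le\frac w4q^2+\frac w2r^2\xi^2.$$
Condition B gives $\eta\gamma Lw\le1/4$, so the second term is at most
$$\eta\gamma Lw^2(q^2+\xi^2)\le\frac w4q^2+\eta\gamma Lw^2\xi^2.$$
The terms in $q^2$ cancel in (3). Using $w\le1/(2\tau)$ and then (1),
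$$\gamma\sum_{t,j}\mathbb E\rho_{t,j}\le\frac{\gamma G^2+\tau\eta L}{4\tau^3}\cdot\frac{\gamma^2T\sigma_l^2}{mK}\le\frac{\widetilde\Psi_{\rm var}}{8\tau}.\qquad∎$$

**[0022] Proof of Corollary 1.** Here $M=3\tau$, and Conditions A and B are the two lower bounds on $T$. The prefactor is $9G/\sqrt T$, and
$$\Psi=\frac{f(x_0)-f(x^*)}{\sqrt{mK}}+\frac{5\sigma^2}{2KG\sqrt T},\qquad \frac{\widetilde\Psi_{\rm var}}\tau=\Big(\frac2{G\sqrt T}+\frac{L\sqrt{mK}}{G^2}\Big)\Big(\frac{2\sigma_l^2}{mK}+\frac{10\sigma^2}{KT}\Big).$$
Multiply out, using $\sigma_l\le\sigma$ and $L\sqrt{mK}\le G\sqrt T$. ∎

**[0023] Proof of Theorem 2.** The hypothesis gives $|\Delta|\le\tau/4$, so $0\le v_t\le\tau^2$ by induction. For FEDYOGI, note that $v$ decreases only when $v_{t-1}>\Delta^2$, and that an increase leaves it at most $2\Delta^2$. Lemma 2 therefore applies with $w_t=1/(\sqrt{v_t}+\tau)$ and $M=2\tau$.

Let $u=\beta_2v_{t-1}$ for FEDADAM and $u=v_{t-1}$ for FEDYOGI, and take $w^-=1/(\sqrt u+\tau)$. Since $|v_t-u|\le\Delta^2$, we have $|\sqrt{v_t}-\sqrt u|\le|\Delta|$, and so $|w^--w|\le\gamma w|h|/\tau$.

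Both $|h\xi|$ and $h^2$ are at most $2(q^2+\xi^2)$. With $c=\gamma(2G+\eta L)/\tau\le1/2$, it follows that
$$\rho\le cw(q^2+\xi^2)-\tfrac12wq^2\le c\,\xi^2/\tau.$$
Now apply (1). ∎

### Examples Requiring the Corrections

**[0024]** The convergence proofs are complete. This section only explains why the printed statement had to change. Its first example shows that Condition A cannot be dropped from either bound.

**Proposition 1.** *There are a constant $c>0$ and a function $f$ satisfying [0010] with $m=1$, $L=1/16$, $G=2$ and $\sigma=0$, with the following property. For every $\tau\ge1$, FEDADAGRAD with $x_0=0$, $K=2$, $\eta_l=1$, $\eta=c/\tau$ and $v_{-1}=\tau^2$ has $\|\nabla f(x_t)\|\ge1/2$ for all $t$.*

Here $\eta_l=1/(8LK)$, so the application's Condition I holds. With $\tau=1$, the first bound in (P) would be $O(\log T/\sqrt T)$. With $\tau=T^{1/3}$, the application's Condition II and our Condition B hold for large $T$, and the second bound would be $O(T^{-1/6})$. Both are therefore false.

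**[0025]** *Proof.* We first build a planar function whose local updates push steadily along a level curve. We then spread that direction over many coordinates, so that ADAGRAD amplifies the push.

*The planar function.* Choose a smooth $\psi$ that is constant near $-\infty$, equals $y$ for $y\ge-3$, and satisfies $0\le\psi'\le1$ and $|\psi''|\le1/100$. Choose a smooth $\zeta$ equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. Define
$$\phi(y,b)=\psi(y)+\theta\zeta(y)\,y\cos b+\zeta(y+1)\Big[\theta(y+1)\sin b+\frac{\theta^2}4\sin2b\Big].$$
Fix $\theta\in(0,\frac18]$ so small that $\|\nabla^2\phi\|\le1/64$ and both partial derivatives of $\phi-\psi$ lie in $[-\frac12,\frac12]$. The function $\phi$ is periodic in $b$, constant for very negative $y$, and equal to $y$ for large $y$. It therefore attains its minimum.

For $0\le\epsilon\le\frac14$, write $y=a+\epsilon b$ and $F(a,b)=\phi(y,b)$. Then $F$ is $\frac1{16}$-smooth, $|\partial_aF|\le\frac32$ and $|\partial_bF|\le1$. Also $\partial_aF\ge\frac12$ wherever $y\ge-3$.

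Two unit gradient steps from a point $p$ have displacement $-H$, where
$$H=(H^a,H^b)=\nabla F(p)+\nabla F(p-\nabla F(p)).$$
Always $|H^a|\le3$ and $|H^b|\le2$. One step changes $y$ by less than $2$, so $H^a\ge1$ whenever $y\ge-1$.

At $\epsilon=y=0$ we have $\nabla F=(1+\theta\cos b,0)$. The first step keeps $b$ fixed and reaches $y+1=-\theta\cos b$. Hence
$$H^b=-\theta^2\cos^2b+\tfrac12\theta^2\cos2b=-\tfrac12\theta^2.$$
As a function of $(\epsilon,y,b)$, $H^b$ is continuous and periodic in $b$. We can therefore fix $\epsilon\in(0,\frac14]$ such that
$$H^b\le-\theta^2/4\quad\text{whenever }|y|\le\epsilon.\tag4$$

*The embedding.* Choose an integer $n$ with $\epsilon\theta^2\sqrt n\ge48$, and put $c=\epsilon/(2n)$. For $x\in\mathbb R^{n+1}$, let $a$ be the first coordinate and let $b$ be the sum of the others divided by $\sqrt n$. Set $f(x)=F(a,b)$.

The map $x\mapsto(a,b)$ has orthonormal rows. Thus $f$ satisfies the assumptions, and gradient steps on $f$ project to gradient steps on $F$. The server update becomes
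$$y_{t+1}-y_t=-\frac{\eta H^a_t}{\tau+\sqrt{\tau^2+\sum_{\ell\le t}(H^a_\ell)^2}}-\frac{\epsilon\eta H^b_t}{\tau+\sqrt{\tau^2+\frac1n\sum_{\ell\le t}(H^b_\ell)^2}}.\tag5$$
In particular, $|y_{t+1}-y_t|\le2\eta/\tau=\epsilon/(n\tau^2)\le\epsilon$.

*The invariant.* We show by induction that $y_t\ge-\epsilon$, starting from $y_0=0$. Suppose this holds through time $t$. If $t+1\le n\tau^2$ or $y_t\ge0$, the increment bound gives it at time $t+1$.

Otherwise (4) applies and $\tau\le\sqrt{(t+1)/n}$. The first denominator in (5) is at least $\sqrt{t+1}$, and the second is at most $4\sqrt{(t+1)/n}$. Therefore
$$y_{t+1}-y_t\ge\frac\eta{\sqrt{t+1}}\Big(-3+\frac{\epsilon\theta^2\sqrt n}{16}\Big)\ge0.$$
This completes the induction, and gives $\|\nabla f(x_t)\|\ge\partial_aF\ge\frac12$ for all $t$. ∎

**[0026] Condition B cannot be dropped.** Take $T=K=m=1$, exact gradients, $v_{-1}=\tau^2$ and $\nabla f(x_0)\ne0$. Let $\eta\to\infty$ with $\eta_l=\eta^{-1/2}$. Condition A and both of the application's conditions eventually hold. The expression in the second bound of (P) is
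$$(G+\tau\sqrt\eta)\,\frac{f(x_0)-f(x^*)}{\eta}\longrightarrow0,$$
while the left side stays at $\|\nabla f(x_0)\|^2$.

**[0027] The factor $1/\tau$ cannot be dropped.** Suppose the second bound in (P) held with an absolute constant $C$, for $v_{-1}=\tau^2$ and under all the conditions in [0016]. Replace $f_i(x,z)$ by $\lambda^2f_i(x/\lambda,z)$, and multiply $x_0,\eta,\tau$ by $\lambda$. This multiplies the iterates, $G$, $\sigma_l$ and $\sigma_g$ by $\lambda$, and it preserves $L$ and the conditions.

The left side of (P) and the contribution of $\Psi$ scale as $\lambda^2$. The contribution of $\widetilde\Psi_{\rm var}$ scales as $\lambda^3$. Letting $\lambda\to0$ would give (P) with $V=0$.

Now take $d=m=K=1$ and $f_1(x,z)=\sqrt{1+x^2}+zx$, with $z$ a uniform random sign. Thus $L=1$ and $G=2$. Put $x_0=\tau=1$ and $\eta=1/(64\eta_l)$, and let $\eta_l\to0$ with $T$ fixed. All the conditions eventually hold. The iterates tend to those of SGD with step $1/128$, and the supposed bound tends to $64(\sqrt2-1)C/T$.

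In each SGD step the two possible outcomes are $1/64$ apart, so one has magnitude at least $1/128$. Hence $\mathbb Ef'(x_t)^2\ge\frac12f'(1/128)^2$ for every $t$. This is a contradiction for large $T$.

**[0028] The initial accumulator must enter the bound.** For fixed $T$, the iterates freeze at $x_0$ as $v_{-1}\to\infty$. No bound smaller than $\|\nabla f(x_0)\|^2$ can therefore hold for all $v_{-1}\ge\tau^2$; compare Chezhegov et al. (2024).

### Additional Remarks

**[0029]** A weaker bound survives throughout the application's Condition I. Assume only $\gamma L\le1/4$ in place of Condition A, and use $\|g_t\|^2\le dG^2$ in the positive term on the left of (2). Theorem 1 then holds with $\sigma^2+KdG^2$ in place of $\sigma^2$ in $\Psi$.

**[0030]** We do not claim that Conditions A and B are the weakest possible. Momentum and partial participation are not treated here.
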